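\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\e{\varepsilon}
\def\P{\mathcal{P}}
\def\Q{\mathcal{Q}}
\def\m{\mathfrak{m}}
\DeclareMathOperator{\hv}{hv}
\DeclareMathOperator{\Hv}{Hv}
\DeclareMathOperator{\dist}{dist}

\newtheorem{observation}{Observation}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\title{Stability of the Weighted Approach to Entropy, with the Exact Remainder for Shannon Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\'Smieja proved that dividing a measure into submeasures never gives a smaller entropy than the best partition subordinate to the same cover. We strengthen this theorem by a remainder that depends on the distance $\delta$ of the division from the set of partitions. For every entropy $\sum g(p_i)$ with $g$ continuous, concave and $g(0)=0$, we obtain an explicit remainder. For $\delta\le1/4$ it is optimal up to an absolute factor in its argument. For Shannon entropy we find the best remainder exactly, for every $\delta$. It is at least $\frac23\delta^2$ nats, and the constant is sharp. For R\'enyi entropy of order $\alpha\ne1$ the distance has to be reweighted. We then identify the best remainder by a variational formula, which we solve for $\alpha>1$ and, when the reweighted distance is small, for $\alpha<1$. As an application, we improve the upper bounds for the entropy of a mixture of measures.
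\end{abstract}

\textbf{Keywords:} entropy, weighted entropy, stability, mixture of measures, lossy coding

\section{Introduction}

The entropy of a cover measures the memory needed for lossy coding with a prescribed error. Given a probability measure $\mu$ on $X$ and a family $\Q$ of measurable sets, one minimizes
$$
h_1(\P)=-\sum_{P\in\P}\mu(P)\ln\mu(P)
$$
over partitions $\P$ finer than $\Q$. We write $H_1(\Q)$ for the infimum. For sets of bounded diameter this is the epsilon entropy studied by Posner and Rodemich (1971).

\'Smieja and Tabor (2012) replaced partitions by divisions $\m=(\m_i)$ of $\mu$ into submeasures, each carried by a member of $\Q$. A division is a randomized code, and its entropy $\hv_1(\m)$ is that of the masses $\m_i(X)$. They showed that the infimum does not change. \'Smieja (2015) extended this equivalence to a class of general entropy functions, which contains the R\'enyi and Tsallis entropies. Its substance is the inequality
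\begin{equation}\label{old}
\hv(\m)\ge H(\Q)\quad\text{for every division }\m .
\end{equation}
Related results on the optimality of deterministic solutions are given by Hwang and Rothblum (1996) and by Theis and Agustsson (2021).

Inequality \eqref{old} does not say how much is lost by randomizing. For Shannon entropy, the closest quantitative result we know is the strong functional representation lemma of Li and El Gamal (2018). If $\xi$ is the source and $Z$ is the output of the randomized code, the lemma bounds the loss from below by
\begin{equation}\label{sfrl}
\mathbb H(Z\mid\xi)-\log_2(\mathbb I(\xi;Z)+1)-4\ \text{ bits},
\end{equation}
where $\mathbb H$ and $\mathbb I$ denote conditional entropy and mutual information. The lemma was sharpened by Li (2025, 2026); see also Flamich et al.\ (2026) for the related functional information. Bounds of the form \eqref{sfrl} are effective for very diffuse codes. Whatever their constants, they become negative when $\mathbb H(Z\mid\xi)$ stays bounded and the mutual information grows.

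In this paper we add to \eqref{old} a remainder that does not depend on the space, the cover or the size of the entropy. Let $\delta(\m)\in[0,1)$ be the total variation distance from $\m$ to the nearest partition. For an entropy $\sum g(p_i)$, with $g$ continuous and concave and $g(0)=0$, we prove that
$$
\hv_g(\m)\ge H_g(\Q)+\omega_g\big(\delta(\m)/4\big),
$$
where $\omega_g\ge0$ is an explicit modulus of concavity. For $\delta\le1/4$, no remainder valid for all divisions at distance at least $\delta$ exceeds $\omega_g(4\delta)$ (Theorem \ref{main}). This also determines exactly which of these entropies have a uniformly positive remainder.

For Shannon entropy we obtain the best possible statement (Theorem \ref{exact}):
$$
\hv_1(\m)\ge H_1(\Q)+\Delta_1(\delta(\m)),\qquad
\Delta_1(\delta)=\int_0^1\pi_\delta(u)\ln\pi_\delta(u)\,du .
$$
Here $\pi_\delta$ is an explicit polynomial with at most two terms, and no value of $\Delta_1$ can be increased. We have $\Delta_1(\delta)\ge\frac23\delta^2$ and $\Delta_1(1-1/r)=\ln r-1+1/r$ for $r=1,2,\dots$. The same theorem gives the best remainder for R\'enyi entropy of order $\alpha\ne1$, in terms of a reweighted version $\delta_\alpha$ of $\delta$. It is in closed form when $\alpha>1$, and when $\alpha<1$ and $\delta_\alpha\le1/(6-4\alpha)$. In Section \ref{appl} we apply the results to mixtures of measures and to functional representations.

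The proof combines known devices. The decomposition of a probability vector into uniform layers goes back to Shannon (1951) and is developed by Li (2025). Selecting an element of a set by a common random order is the min-wise method of Broder (1997), and the construction of Li and El Gamal (2018) is a weighted form of it. Conditioning on the position of one element in a random order is familiar from entropy proofs in counting (Radhakrishnan 1997, Linial and Luria 2013). Our contribution is the remainder estimates and their optimality.

\section{Weighted entropy and distance from partitions}

In this section we fix the notation and describe how the parts of a division overlap. Throughout, $(X,\Sigma,\mu)$ is a probability space and $\Q\subset\Sigma$. Entropies are measured in nats.

A \emph{partition} is a countable family of disjoint measurable sets whose union has full measure. It is \emph{acceptable} if each of its members lies in a member of $\Q$.

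\begin{definition}
A \emph{division} of $\mu$ with respect to $\Q$ is a countable family $\m=(\m_i)_{i\in I}$ of nonzero measures such that $\sum_i\m_i=\mu$ and $\m_i(X\setminus Q_i)=0$ for some $Q_i\in\Q$. We put $p_i:=\m_i(X)$.
\end{definition}

\begin{definition}
A \emph{generator} is a continuous concave function $g:[0,1]\to\R$ with $g(0)=0$. We set
$$
h_g(\P):=\sum_{P\in\P}g(\mu(P)),\qquad \hv_g(\m):=\sum_{i\in I}g(p_i).
$$
The infima over acceptable partitions and over divisions are denoted by $H_g(\Q)$ and $\Hv_g(\Q)$, with $\inf\emptyset=\infty$.
\end{definition}

Since $g(x)\ge g(1)x$, the sums are well defined in $(-\infty,\infty]$. Since $g(x)/x$ is nonincreasing, $g$ is countably subadditive. \'Smieja (2015) requires the sets $Q_i$ to be distinct. By subadditivity, allowing repetitions does not change $\Hv_g$. All our extremal examples have distinct sets.

The general entropy functions of \'Smieja (2015), normalized by $g(0)=0$, have the form $f(h_g)$ with $f$ increasing. The case of decreasing $f$ and convex $g$ reduces to this one by a change of sign. An increasing $f$ preserves inequalities between the inner sums, so we work with these sums. The result to be improved reads as follows.

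\begin{flushleft}
\textbf{Equivalence theorem (\'Smieja 2015, Theorem 3.1):} \emph{For every generator $g$ and every $\Q\subset\Sigma$ we have $\Hv_g(\Q)=H_g(\Q)$.}
\end{flushleft}

Every acceptable partition gives a division, so $\Hv_g\le H_g$ is immediate. We will not use the opposite inequality, which follows again from Theorem \ref{main}.

Fix a division $\m$. Choose densities $k_i=d\m_i/d\mu\ge0$ that vanish outside $Q_i$. After discarding a null set, $\sum_ik_i(x)=1$ for all $x$. If $\P=(P_i)_{i\in I}$ is a partition with $P_i\subset Q_i$, empty sets being allowed, then
\begin{equation}\label{dist}
\dist(\m,\P):=\frac12\sum_i\|\m_i-\mu_{|P_i}\|=1-\sum_i\int_{P_i}k_i\,d\mu ,
\end{equation}
where $\|\cdot\|$ is the total variation norm. This is smallest when each point is assigned to an index of largest density.

\begin{definition}
The \emph{distance of $\m$ from partitions} and the \emph{overlap} of $\m_i$ are
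$$
\delta(\m):=1-\int\max_ik_i\,d\mu,\qquad s_i:=\int\min\Big(k_i,\max_{j\ne i}k_j\Big)\,d\mu,
$$
where the maximum of the empty family is $0$.
\end{definition}

In coding terms, $\delta(\m)$ is the least probability of error in guessing the output of the code from its input.

For $t>0$ consider the finite set $A(x,t):=\{i:k_i(x)>t\}$, which we call a \emph{layer}. For a finite nonempty $A\subset I$ let
$$
\lambda(A):=\int_X\int_0^\infty\mathbf 1\{A(x,t)=A\}\,dt\,d\mu(x).
$$
Sums over $A$ always run over the countably many such sets.

\begin{observation}\label{layers}
We have
$$
p_i=\sum_{A\ni i}\lambda(A),\qquad s_i=\sum_{A\ni i,\ |A|\ge2}\lambda(A),
$$
$$
\sum_A|A|\lambda(A)=1,\qquad \delta(\m)=\sum_A(|A|-1)\lambda(A).
$$
In particular, $s_i\le p_i$ and $p_i+s_i\le1$.
\end{observation}

\begin{proof}
For fixed $x$, the conditions $i\in A(x,t)$, $\{i\}\subsetneq A(x,t)$ and $A(x,t)\neq\emptyset$ define intervals of $t$. Their lengths are $k_i$, $\min(k_i,\max_{j\ne i}k_j)$ and $\max_jk_j$. Integration gives the first two formulas and $\sum_A\lambda(A)=1-\delta(\m)$. Summing the first formula over $i$ gives the third, and the fourth follows by subtraction.
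\end{proof}

\section{Remainder between classical and weighted entropy}

We first turn a division into a random partition. The mass of the $i$-th cell will have mean $p_i$, and overlaps will force it to fluctuate. Concavity then turns these fluctuations into a gain of entropy. Define
$$
w_i(u):=\sum_{A\ni i}\lambda(A)\,|A|\,u^{|A|-1},\qquad u\in[0,1].
$$
By Observation \ref{layers}, $w_i$ is nondecreasing, takes values in $[0,1]$ and has integral $p_i$.

\begin{prop}\label{random}
Let $V$ and $U_i$, $i\in I$, be independent and uniform on $(0,1)$. There is a random partition $\P=(P_i)_{i\in I}$, determined by these variables, such that $P_i\subset Q_i$ and
$$
\Pr(x\in P_i)=k_i(x),\qquad \E\big[\mu(P_i)\mid U_i\big]=w_i(U_i).
$$
\end{prop}

\begin{proof}
The function
$$
F_x(t):=\sum_j\min(k_j(x),t)=\int_0^t|A(x,v)|\,dv
$$
is a continuous increasing bijection of $[0,\max_jk_j(x)]$ onto $[0,1]$. Hence $F_x^{-1}(V)$ has density $t\mapsto|A(x,t)|$. The set
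$$
B(x):=A\big(x,F_x^{-1}(V)\big)=\{i:F_x(k_i(x))>V\}
$$
is finite and nonempty, and it depends measurably on $(x,V)$.

Almost surely the $U_i$ are distinct. We put $x$ in $P_i$ if $i$ is the element of $B(x)$ with the largest $U_i$. This defines a partition with $P_i\subset\{k_i>0\}\subset Q_i$.

Given $B(x)=A\ni i$ and $U_i=u$, the index $i$ is selected with probability $u^{|A|-1}$. Therefore
$$
\Pr(x\in P_i\mid U_i=u)=\int_0^{k_i(x)}|A(x,t)|\,u^{|A(x,t)|-1}\,dt .
$$
The integral of this expression over $u$ is $k_i(x)$, and its integral over $x$ is $w_i(u)$.
\end{proof}

To simplify the functions $w_i$ we use the integral form of the majorization theorem.

\begin{flushleft}
\textbf{Majorization theorem (Hardy, Littlewood and P\'olya 1929):} \emph{Let $a,b:[0,1]\to[0,1]$ be nondecreasing. Suppose that $\int_0^va\le\int_0^vb$ for all $v$, with equality for $v=1$. Then $\int_0^1g(a)\le\int_0^1g(b)$ for every continuous concave $g$.}
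\end{flushleft}

Applied to step functions, it gives the usual statement for finite vectors.

\begin{prop}\label{chain}
For every generator $g$, the partition of Proposition \ref{random} satisfies
$$
\E\,h_g(\P)\le\sum_i\int_0^1g(w_i(u))\,du\le\sum_i\int_0^1g\big(p_i+s_i(2u-1)\big)\,du\le\hv_g(\m).
$$
\end{prop}

\begin{proof}
Subtracting $g(1)x$ from $g$ lowers all four expressions by $g(1)$. We may thus assume that $g\ge0$ and interchange sums with expectations. The first inequality is Jensen's inequality conditionally on $U_i$, and the last one is Jensen's inequality for the integral over $u$.

For the middle one, Observation \ref{layers} gives
$$
\int_0^vw_i=\sum_{A\ni i}\lambda(A)v^{|A|}\le(p_i-s_i)v+s_iv^2=\int_0^v\big(p_i+s_i(2u-1)\big)\,du,
$$
with equality for $v=1$. Both integrands are nondecreasing with values in $[0,1]$, so the majorization theorem applies.
\end{proof}

For $0<p\le1/2$ and $t\in[0,1]$ put
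$$
\Gamma_p(t):=g(p)-\frac{g(p+pt)+g(p-pt)}2,\qquad
\omega_g(t):=\inf_{0<p\le1/2}\frac{\Gamma_p(t)}p .
$$
The function $\Gamma_p$ is nonnegative and convex, and $\Gamma_p(0)=0$. Hence $\Gamma_p(t)/t$ is nondecreasing, and so is $\omega_g$. We can now state the equivalence theorem with a remainder.

\begin{theo}\label{main}
Let $g$ be a generator.
\begin{enumerate}
\item For every division $\m$ there is an acceptable partition $\P$ such that
$$
\hv_g(\m)\ge h_g(\P)+\omega_g\big(\delta(\m)/4\big).
$$
\item For $0<\delta\le1/4$, let $\e_g(\delta)$ be the infimum of $\hv_g(\m)-H_g(\Q)$ over all spaces, families $\Q$ and divisions with $\delta(\m)\ge\delta$ and $\hv_g(\m)<\infty$. Then
$$
\omega_g(\delta/4)\le\e_g(\delta)\le\omega_g(4\delta).
$$
\end{enumerate}
In particular, $\e_g(\delta)>0$ for all $\delta\in(0,1/4]$ if and only if $\omega_g(t)>0$ for all $t\in(0,1]$.
\end{theo}

\begin{proof}
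For the first part write $\delta=\delta(\m)$. Some realization of the random partition has entropy at most $\E h_g(\P)$. By Proposition \ref{chain}, we may therefore assume that $\delta>0$ and $\hv_g(\m)<\infty$, and it suffices to show that the nonnegative numbers
$$
L_i:=g(p_i)-\int_0^1g\big(p_i+s_i(2u-1)\big)\,du
$$
have sum at least $\omega_g(\delta/4)$.

At most one index has $p_i>1/2$. Each set $A$ thus contains at least $|A|-1$ indices with $p_i\le1/2$, and Observation \ref{layers} yields $\sum_{p_i\le1/2}s_i\ge\delta$. Let $\tau_i:=s_i/p_i$. The indices with $\tau_i<\delta/2$ contribute at most $\delta/2$ to this sum. Hence
$$
\sum_{i\in J}s_i\ge\delta/2,\qquad J:=\{i:p_i\le1/2,\ \tau_i\ge\delta/2\}.
$$
For $i\in J$, convexity of $\Gamma_{p_i}$ gives
$$
L_i=\int_0^1\Gamma_{p_i}(v\tau_i)\,dv\ge\Gamma_{p_i}(\tau_i/2)\ge\frac{2\tau_i}\delta\,\Gamma_{p_i}(\delta/4)\ge\frac{2s_i}\delta\,\omega_g(\delta/4).
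$$
Summation over $J$ proves the first part, and with it the lower bound for $\e_g$.

For the upper bound, let $0<p\le1/2$ and $t\in(0,1]$. A \emph{$(p,t)$-block} consists of three points $a,b,c$ of masses $p-pt$, $2pt$, $p-pt$, covered by $\{a,b\}$ and $\{b,c\}$. We divide the mass of $b$ equally between these two sets. The block contributes $2g(p)$ to $\hv_g$ and $pt$ to $\delta(\m)$. An acceptable partition either joins $b$ to one neighbour or leaves three singletons. By subadditivity, the block contributes $g(p+pt)+g(p-pt)$ to $H_g$.

Take $t=4\delta$ and $n=\lfloor1/(2p)\rfloor$ disjoint blocks. Place any remaining mass on one further point, covered by its singleton. Since $n>1/(4p)$, we get
$$
\delta(\m)=npt>\delta,\qquad \hv_g(\m)-H_g(\Q)=2n\Gamma_p(t)\le\Gamma_p(t)/p .
$$
The infimum over $p$ gives $\e_g(\delta)\le\omega_g(4\delta)$.
\end{proof}

The Tsallis entropy of order $\alpha\ne1$ has generator $g(x)=(x^\alpha-x)/(1-\alpha)$. For $0<\alpha<1$ the infimum defining $\omega_g$ is attained at $p=1/2$, and
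\begin{equation}\label{tsallis}
\omega_g(t)=\frac{2-(1+t)^\alpha-(1-t)^\alpha}{2^\alpha(1-\alpha)}>0\quad\text{for }t\in(0,1].
\end{equation}
For $\alpha>1$, letting $p\to0$ gives $\omega_g=0$. So Tsallis entropy has a uniformly positive remainder precisely when $\alpha<1$.

\begin{example}
The proof in \'Smieja (2015) orders the indices by decreasing $p_i$ and takes $P_i=Q_i\setminus\bigcup_{j<i}Q_j$. This does not suffice for a remainder. Let $X$ be the set of edges of an $n$-cycle with the uniform measure, let $Q_i$ consist of the two edges at vertex $i$, and divide every edge equally. Then $p_i=1/n$ and $\delta(\m)=1/2$. The cyclic order gives the masses $2/n,1/n,\dots,1/n,0$, which lower the Shannon entropy by only $(2\ln2)/n$.
\end{example}

\section{Exact remainder for Shannon and R\'enyi entropies}

In this section we compute the best remainder for the R\'enyi entropy
$$
h_\alpha(\P):=\frac1{1-\alpha}\ln\sum_{P\in\P}\mu(P)^\alpha,\qquad\alpha\in(0,\infty),
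$$
where $\alpha=1$ stands for Shannon entropy. The quantities $\hv_\alpha$ and $H_\alpha$ are defined as before.

For a probability vector $c=(c_r)_{r\ge1}$ put
$$
\pi_c(u):=\sum_rc_r\,ru^{r-1},\qquad d(c):=1-\sum_r\frac{c_r}r .
$$
Then $\pi_c$ is a probability density on $(0,1)$. Its R\'enyi divergence from the uniform density is
$$
D_\alpha(c):=\frac1{\alpha-1}\ln\int_0^1\pi_c^\alpha\quad(\alpha\ne1),\qquad D_1(c):=\int_0^1\pi_c\ln\pi_c .
$$

\begin{definition}
For $\delta\in[0,1)$ let $\Delta_\alpha(\delta):=\inf\{D_\alpha(c):d(c)=\delta\}$.
\end{definition}

We describe the candidate for the minimum. Let
$$
q:=\Big\lfloor\frac1{1-\delta}\Big\rfloor,\qquad \theta:=q(q+1)(1-\delta)-q\in(0,1].
$$
Let $c^\delta$ have mass $\theta$ at $q$ and mass $1-\theta$ at $q+1$. Then $d(c^\delta)=\delta$, and the corresponding density is
$$
\pi_\delta(u):=\theta q\,u^{q-1}+(1-\theta)(q+1)\,u^q .
$$

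\begin{prop}\label{var}
Let $\alpha>0$ and $\delta\in[0,1)$.
\begin{enumerate}
\item The infimum defining $\Delta_\alpha(\delta)$ may be restricted to finitely supported $c$.
\item If $\alpha\ge1$, or if $\alpha<1$ and $\delta\le1/(6-4\alpha)$, then $\Delta_\alpha(\delta)=D_\alpha(c^\delta)$.
\item The function $\Delta_\alpha$ is nondecreasing, and positive on $(0,1)$.
\item We have $\Delta_1(\delta)\ge-\ln(1-\delta)-\delta$, with equality when $1/(1-\delta)$ is an integer. Moreover, $\Delta_1(\delta)\ge\frac23\delta^2$, and $\Delta_1(\delta)/\delta^2\to\frac23$ as $\delta\to0$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\varphi(x)=x^\alpha/(\alpha-1)$ for $\alpha\ne1$, and $\varphi(x)=x\ln x$ for $\alpha=1$. This function is strictly convex, and $D_\alpha(c)$ is an increasing function of $\int\varphi(\pi_c)$.

1. Let $d(c)=\delta$ and $D_\alpha(c)<\infty$. Fix an integer $R$ with $1-1/R>\delta$. Conditioning $c$ on $\{1,\dots,M\}$ gives a vector whose value of $d$ is at most $\delta$ and tends to $\delta$ as $M\to\infty$. We restore the value $\delta$ by mixing in the point mass at $R$, with a weight that tends to zero. The resulting densities converge pointwise to $\pi_c$ and are eventually bounded by $2\pi_c+R$. By dominated convergence, their divergences tend to $D_\alpha(c)$.

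2. We claim that $\Phi(z):=\varphi'(\pi_\delta(e^{-z}))$ is convex on $[0,\infty)$. The function $\ln\pi_\delta(e^{-z})$ is convex, being the logarithm of a nonnegative combination of exponentials. For $\alpha\ge1$ the function $y\mapsto\varphi'(e^y)$ is convex and increasing, which proves the claim in this case.

If $\alpha<1$ and $\delta\le1/(6-4\alpha)$, then $\delta<1/2$ and $\pi_\delta(u)=a+4\delta u$ with $a=1-2\delta$. Writing $v=4\delta e^{-z}$, we find
$$
\Phi''(z)=\alpha v(a+v)^{\alpha-3}\big(a-(1-\alpha)v\big).
$$
This is nonnegative, because $(1-\alpha)v\le4\delta(1-\alpha)\le1-2\delta$.

It follows that
$$
\psi(y):=\int_0^1\Phi\big(y\ln(1/v)\big)\,dv
$$
is convex on $(0,1]$. It is finite because $|\Phi|$ grows at most linearly. The substitution $v=u^r$ shows that $\psi(1/r)=\int_0^1\varphi'(\pi_\delta(u))\,ru^{r-1}du$.

Let $\ell$ be the affine function that agrees with $\psi$ at $1/(q+1)$ and $1/q$. No point $1/r$ lies strictly between these two, so $\psi(1/r)\ge\ell(1/r)$ for all $r$, with equality on the support of $c^\delta$. For finitely supported $c$ with $d(c)=\delta$, convexity of $\varphi$ now gives
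\begin{align*}
\int\varphi(\pi_c)-\int\varphi(\pi_\delta)&\ge\int\varphi'(\pi_\delta)(\pi_c-\pi_\delta)=\sum_r(c_r-c_r^\delta)\psi(1/r)\\
&\ge\sum_r(c_r-c_r^\delta)\ell(1/r)=0 .
\end{align*}
The last equality holds because $c$ and $c^\delta$ have the same total mass and the same value of $d$. Part 1 completes the argument.

3. Mix $c$, with weight $\tau\in[0,1]$, with the point mass at $1$. This multiplies $d(c)$ by $\tau$ and replaces $\pi_c$ by $1-\tau+\tau\pi_c$. Since $\varphi(1)\le\int\varphi(\pi_c)$, convexity shows that $D_\alpha$ does not increase. So $\Delta_\alpha$ is nondecreasing. For small $\delta>0$ it is positive by part 2, because $\pi_\delta$ is not constant.

4. Let $d(c)=\delta$ and $\rho=1/(1-\delta)$. We have $\int\pi_c(u)\ln u\,du=-(1-\delta)$. Nonnegativity of relative entropy gives
$$
D_1(c)\ge\int_0^1\pi_c(u)\ln(\rho u^{\rho-1})\,du=-\ln(1-\delta)-\delta .
$$
If $\rho$ is an integer, the point mass at $\rho$ gives equality. For $\delta\ge1/2$ the right side is at least $\delta^2/2+\delta^3/3\ge\frac23\delta^2$. For $\delta\le1/2$ we have $\pi_\delta(u)=1+2\delta(2u-1)$, and the power series of $(1+y)\ln(1+y)$ yields
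$$
\Delta_1(\delta)=\sum_{j\ge1}\frac{(2\delta)^{2j}}{(2j-1)\,2j\,(2j+1)} .
$$
The first term is $\frac23\delta^2$ and the others are nonnegative.
\end{proof}

We return to a division $\m$. The sizes of the layers containing $i$ are described by the probability vector $c^i$ with entries
$$
c^i_r:=\frac1{p_i}\sum_{A\ni i,\ |A|=r}\lambda(A).
$$
We have $w_i=p_i\pi_{c^i}$, and Observation \ref{layers} gives $\delta(\m)=\sum_ip_i\,d(c^i)$. R\'enyi entropy weighs the index $i$ by $p_i^\alpha$, and we reweight the distance accordingly.

\begin{definition}
If $\hv_\alpha(\m)<\infty$, we put
$$
\delta_\alpha(\m):=\sum_ie_i\,d(c^i),\qquad\text{where }e_i:=\frac{p_i^\alpha}{\sum_jp_j^\alpha}.
$$
\end{definition}

Thus $\delta_1=\delta$, and $\delta_\alpha(\m)=0$ if and only if $\delta(\m)=0$.

\begin{theo}\label{exact}
Let $\alpha>0$. For every division with $\hv_\alpha(\m)<\infty$ there is an acceptable partition $\P$ such that
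\begin{equation}\label{sharp}
\hv_\alpha(\m)\ge h_\alpha(\P)+\Delta_\alpha(\delta_\alpha(\m)).
\end{equation}
For every $\delta\in[0,1)$, the infimum of $\hv_\alpha(\m)-H_\alpha(\Q)$ over all spaces, families $\Q$ and such divisions with $\delta_\alpha(\m)=\delta$ equals $\Delta_\alpha(\delta)$.
\end{theo}

\begin{proof}
Let $\bar c:=\sum_ie_ic^i$. Then $\pi_{\bar c}=\sum_ie_i\pi_{c^i}$ and $d(\bar c)=\delta_\alpha(\m)$. Let $\P$ be the random partition of Proposition \ref{random}.

For $\alpha=1$ we use Proposition \ref{chain} with $g(x)=-x\ln x$. Since $\int g(w_i)=g(p_i)-p_iD_1(c^i)$ and $D_1$ is convex, we obtain
\begin{equation}\label{mean}
\E\,h_1(\P)\le\hv_1(\m)-D_1(\bar c)\le\hv_1(\m)-\Delta_1(\delta(\m)).
\end{equation}
Some realization therefore satisfies \eqref{sharp}.

For $\alpha\ne1$ we use the generator $g(x)=x^\alpha/(1-\alpha)$, which is concave on $[0,\infty)$. Proposition \ref{chain} and Jensen's inequality give
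$$
\E\,h_g(\P)\le\sum_ip_i^\alpha\int g(\pi_{c^i})\le\Big(\sum_ip_i^\alpha\Big)\int g(\pi_{\bar c}).
$$
Choose a realization for which $h_g(\P)$ is at most the right side, and apply the increasing function $y\mapsto\frac1{1-\alpha}\ln((1-\alpha)y)$. This gives $h_\alpha(\P)\le\hv_\alpha(\m)-D_\alpha(\bar c)$, and \eqref{sharp} follows.

The optimality follows from Proposition \ref{var}(1) and the next example.
\end{proof}

\begin{example}\label{ext}
Let $c$ be finitely supported, and let $n$ exceed every element of its support. Let $X$ consist of the nonempty subsets of $\{1,\dots,n\}$, with
$$
\mu(\{A\})=c_{|A|}\Big/\binom n{|A|},\qquad Q_i=\{A:i\in A\},\qquad\Q=\{Q_1,\dots,Q_n\}.
$$
Divide the mass of each $A$ equally among its elements. Then $\lambda(A)=\mu(\{A\})/|A|$, $p_i=1/n$ and $c^i=c$. Hence $\hv_\alpha(\m)=\ln n$ and $\delta_\alpha(\m)=d(c)$.

The acceptable partition with cells $Q_j\setminus\bigcup_{l<j}Q_l$ has the nonincreasing masses
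$$
y_j=\sum_rc_r\binom{n-j}{r-1}\Big/\binom nr,\qquad j=1,\dots,n.
$$
By symmetry, the union of any $j$ members of $\Q$ has measure $y_1+\dots+y_j$. Any $j$ cells of an acceptable partition lie in such a union. So $(y_j)$ majorizes the masses of every acceptable partition, and $H_\alpha(\Q)$ is the entropy of $(y_j)$.

Uniformly in $j$,
$$
ny_j=\sum_rc_r\,r\binom{n-j}{r-1}\Big/\binom{n-1}{r-1}=\pi_c(1-j/n)+O(1/n).
$$
The gap $\ln n-H_\alpha(\Q)$ equals $\frac1{\alpha-1}\ln\big(\frac1n\sum_j(ny_j)^\alpha\big)$ for $\alpha\ne1$, and $\frac1n\sum_jny_j\ln(ny_j)$ for $\alpha=1$. By convergence of Riemann sums, it tends to $D_\alpha(c)$ as $n\to\infty$.
\end{example}

\begin{example}
For $\alpha\ne1$, R\'enyi entropy has no uniformly positive remainder in terms of $\delta(\m)$ alone. We use the blocks from the proof of Theorem \ref{main}, together with extra points covered by their singletons.

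If $\alpha>1$, take $n$ copies of the $(1/(4n),1)$-block and one extra point of mass $1/2$. The power sums of the division and of the best partition both tend to $2^{-\alpha}$.

If $\alpha<1$, take one $(1/4,1)$-block and $n$ extra points of mass $1/(2n)$. Both power sums are $2^{-\alpha}n^{1-\alpha}+O(1)$.

In both cases $\delta(\m)=1/4$, while $\hv_\alpha(\m)-H_\alpha(\Q)\to0$.
\end{example}

Theorem \ref{exact} also shows that a nearly optimal division is close to a partition which is itself nearly optimal.

\begin{cor}
Let $\e>0$ and $\hv_1(\m)\le H_1(\Q)+\e<\infty$. Then $\delta(\m)\le\sqrt{3\e/2}$, and there is an acceptable partition $\P=(P_i)_{i\in I}$ with
$$
h_1(\P)\le H_1(\Q)+2\e,\qquad\dist(\m,\P)\le5\sqrt\e .
$$
\end{cor}

\begin{proof}
The first claim follows from \eqref{sharp} and Proposition \ref{var}(4). By \eqref{dist}, the random partition of Proposition \ref{random} satisfies
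$$
\E\dist(\m,\P)=1-\int\sum_ik_i^2\,d\mu\le1-(1-\delta(\m))^2\le2\delta(\m)\le\sqrt{6\e}.
$$
By \eqref{mean}, the sum of the nonnegative variables $(h_1(\P)-H_1(\Q))/\e$ and $\dist(\m,\P)/\sqrt{6\e}$ has mean at most $2$. For some realization both are at most $2$, and $2\sqrt6<5$.
\end{proof}

\section{Application of the remainder}\label{appl}

In this section we estimate the entropy of a mixture $\mu=\sum_{l=1}^na_l\mu_l$ of probability measures, where $a_l>0$ and $\sum_la_l=1$. We now show the measure in the notation, and write $H^T_\alpha$ for the Tsallis entropy of a cover. Let
$$
\kappa_l:=a_l\frac{d\mu_l}{d\mu},\qquad\beta:=1-\int\max_l\kappa_l\,d\mu .
$$
The number $\beta$ is the least probability of error in identifying the source from one sample. Without their last terms, the two estimates below are those of \'Smieja and Tabor (2012, Theorem III.1) and \'Smieja (2015, Theorem 4.1). They are strictly better whenever $\beta>0$ and the right sides are finite.

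\begin{theo}
For every $\Q\subset\Sigma$,
$$
H_1(\mu;\Q)\le\sum_la_lH_1(\mu_l;\Q)-\sum_la_l\ln a_l-\Delta_1(\beta).
$$
For each $\beta\in[0,1)$, the number $\Delta_1(\beta)$ is the largest for which this holds for all finite mixtures with that value of $\beta$. If $0<\alpha<1$ and $\omega_g$ is given by \eqref{tsallis}, then
$$
H^T_\alpha(\mu;\Q)\le\sum_la_l^\alpha H^T_\alpha(\mu_l;\Q)+\frac{\sum_la_l^\alpha-1}{1-\alpha}-\omega_g(\beta/4).
$$
\end{theo}

\begin{proof}
We may assume that the entropies on the right are finite. For each $l$ choose an acceptable $\mu_l$-partition $\P_l$ of finite entropy. The nonzero measures $a_l(\mu_l)_{|P}$, with $P\in\P_l$, form a division $\m$ of $\mu$. Their densities are $\kappa_l\mathbf 1_P$. For $\mu$-almost every $x$ with $\kappa_l(x)>0$, exactly one $P\in\P_l$ contains $x$. Hence $\delta(\m)=\beta$.

Direct computation gives
$$
\hv_1(\m)=\sum_la_lh_1(\mu_l;\P_l)-\sum_la_l\ln a_l
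$$
and, for the Tsallis generator $g$,
$$
\hv_g(\m)=\sum_la_l^\alpha h_g(\mu_l;\P_l)+\frac{\sum_la_l^\alpha-1}{1-\alpha}.
$$
We apply Theorems \ref{exact} and \ref{main}, respectively, and take the infimum over the $\P_l$.

For optimality, use Example \ref{ext} with $c=c^\beta$, $a_i=1/n$ and $\mu_i=n\m_i$. Then $H_1(\mu_i;\Q)=0$, the probability of error is $\beta$, and $\ln n-H_1(\mu;\Q)\to\Delta_1(\beta)$.
\end{proof}

The random partition also gives a functional representation.

\begin{theo}
Let $\xi$ be a random element, and let $Z$ be a discrete random variable of finite entropy. Let $\beta$ be the least probability of error in guessing $Z$ from $\xi$. There are a variable $T$ independent of $\xi$ and a measurable function $\phi$ such that $Z':=\phi(\xi,T)$ satisfies
$$
(\xi,Z')\sim(\xi,Z),\qquad\mathbb I(Z';T)\ge\Delta_1(\beta).
$$
For no $\beta\in[0,1)$ can $\Delta_1(\beta)$ be replaced by a larger number.
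\end{theo}

\begin{proof}
Let $\mu$ be the law of $\xi$, let $\Q=\{X\}$, and put $\m_i(E)=\Pr(\xi\in E,Z=i)$, omitting zero measures. Then $\delta(\m)=\beta$. Take $T=(V,(U_i))$ from Proposition \ref{random}, and let $\phi(x,T)$ be the index of the cell containing $x$. That proposition gives the joint law. Since $\mathbb H(Z'\mid T)=\E h_1(\P)$, the bound is \eqref{mean}.

For optimality, use Example \ref{ext} with $c=c^\beta$, so that $Z$ is a uniformly chosen element of the random set $\xi$. In any representation, almost every value of $T$ defines an acceptable partition, up to points of mass zero. Thus $\mathbb I(Z';T)\le\ln n-H_1(\Q)$, which tends to $\Delta_1(\beta)$.
\end{proof}

The largest possible value of $\mathbb I(Z';T)$ is a lower bound for the utility under perfect privacy. Zamani, Oechtering and Skoglund (2022, Corollary 4) bound that utility from below by $\mathbb H(Z)-\mathbb H(\xi)$ and by \eqref{sfrl}. Both bounds are negative in Example \ref{ext} with $c_2=1$ and $n\ge4$. There the theorem gives $\ln2-\frac12$, which is asymptotically exact. For very diffuse codes, on the other hand, \eqref{sfrl} can be the larger bound.

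\section{Conclusion}

The equivalence of weighted and classical entropy holds with a remainder governed by the distance of a division from partitions. For a general generator, the best remainder at distance $\delta\le1/4$ lies between $\omega_g(\delta/4)$ and $\omega_g(4\delta)$. For Shannon entropy it is the explicit function $\Delta_1$, which also gives the optimal correction, in terms of $\beta$, to the upper bound for mixtures. For R\'enyi entropy it is $\Delta_\alpha$, evaluated at the reweighted distance. We have not found a closed form of $\Delta_\alpha(\delta)$ for $\alpha<1$ and $\delta>1/(6-4\alpha)$.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt}
\item Broder, A. Z. (1997), `On the resemblance and containment of documents', in \emph{Compression and Complexity of Sequences 1997}, IEEE, 21--29.
\item Flamich, G., Hill, S., Alajaji, F. and Linder, T. (2026), `Functional information, optimal channel simulation and lossy source coding', arXiv:2611.20279.
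\item Hardy, G. H., Littlewood, J. E. and P\'olya, G. (1929), `Some simple inequalities satisfied by convex functions', \emph{Messenger Math.} 58, 145--152.
\item Hwang, F. K. and Rothblum, U. G. (1996), `Directional-quasi-convexity, asymmetric Schur-convexity and optimality of consecutive partitions', \emph{Math. Oper. Res.} 21, 540--554.
\item Li, C. T. (2025), `Discrete layered entropy, conditional compression and a tighter strong functional representation lemma', arXiv:2501.13736.
\item Li, C. T. (2026), `The optimal constant for one-shot channel simulation and strong functional representation lemma', arXiv:2611.13397.
\item Li, C. T. and El Gamal, A. (2018), `Strong functional representation lemma and applications to coding theorems', \emph{IEEE Trans. Inform. Theory} 64, 6967--6978.
\item Linial, N. and Luria, Z. (2013), `An upper bound on the number of Steiner triple systems', \emph{Random Structures Algorithms} 43, 399--406.
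\item Posner, E. C. and Rodemich, E. R. (1971), `Epsilon entropy and data compression', \emph{Ann. Math. Statist.} 42, 2079--2125.
\item Radhakrishnan, J. (1997), `An entropy proof of Bregman's theorem', \emph{J. Combin. Theory Ser. A} 77, 161--164.
\item Shannon, C. E. (1951), `Prediction and entropy of printed English', \emph{Bell System Tech. J.} 30, 50--64.
\item \'Smieja, M. (2015), `Weighted approach to general entropy function', \emph{IMA J. Math. Control Inform.} 32, 329--341. Theorem numbers refer to arXiv:1305.3040.
\item \'Smieja, M. and Tabor, J. (2012), `Entropy of the mixture of sources and entropy dimension', \emph{IEEE Trans. Inform. Theory} 58, 2719--2728.
\item Theis, L. and Agustsson, E. (2021), `On the advantages of stochastic encoders', arXiv:2102.09270.
\item Zamani, A., Oechtering, T. J. and Skoglund, M. (2022), `On the privacy-utility trade-off with and without direct access to the private data', arXiv:2212.12475.
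\end{list}

\end{document}
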